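\documentclass[journal,twocolumn,final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\ytv}{\tilde{\boldsymbol{y}}}
\newcommand{\Ytv}{\tilde{\boldsymbol{Y}}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\pen}{P_e^{(n)}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\WADD}{\mathsf{WADD}}
\DeclareMathOperator{\E}{\mathsf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Achievability Proof for Joint Communication and QCD: The Monostatic Case}
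\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper gives a short, self-contained proof of the achievable rate-delay region of Lim and Seo for joint communication and quickest change detection (QCD) with echo feedback. As in their work, the channel is discrete and memoryless, the post-change states are finitely many and distinguishable, and the likelihood ratios are bounded. We confine every use of feedback to a subblock of fixed length and treat the resulting transmission rules as input letters. The receiver then faces an ordinary compound channel and needs no state estimates, while every letter gives a CuSum test the required drift. The proof also shows that a single sequence of encoders and decoders serves all false alarm levels, with a delay bound valid at every block length and change point.
\end{abstract}

\begin{IEEEkeywords}
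Integrated sensing and communication, quickest change detection, CuSum test, compound channel, Shannon strategies
\end{IEEEkeywords}

\section{Introduction}

In integrated sensing and communication (ISAC), one signal both carries a message and probes the environment. Information-theoretic studies ask how much rate is compatible with a given quality of sensing. That quality has been measured by distortion~\cite{AKWC2024}, by the Cram\'er--Rao bound~\cite{Xiong2023}, and by the error exponent for identifying a fixed state~\cite{Chang2023}.

When the task is to notice an abrupt change, the natural measure is the delay of quickest change detection (QCD)~\cite{Page1954,Lorden1971}. Seo and Lim~\cite{SeoLim2024} introduced this measure to ISAC for open-loop codes, combining constant subblock-composition codes~\cite{Tandon2016} with cumulative sum (CuSum) tests. Lim and Seo~\cite{LimSeo2025} then treated the monostatic model, in which the transmitter observes an echo. Their main theorem says that the input distribution can be matched to the unknown post-change state, for communication and detection at once.

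Their proof, the only one we know of, builds on the controlled sensing procedure of Veeravalli, Fellouris, and Moustakides~\cite{VFM2024}. The state is estimated from a sliding window of pilots that spans many subblocks, so the subblocks are statistically dependent. On the communication side, the sequence of estimates is compressed, conveyed to the receiver, and shown to be typical. On the detection side, the delay is bounded through two auxiliary stopping rules and a level-crossing result for dependent increments~\cite[Prop.~1]{VFM2024}.

We show that this dependence can be avoided. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Reduction to an open-loop problem:} Each subblock estimates the state from its own pilots, uses the estimate once, and discards it. The subblocks thus form a memoryless channel, and the whole effect of feedback is captured by one lemma about a single subblock (Lem.~\ref{lem:subblock}).

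\item \textbf{Elementary analysis:} What remains is a standard random coding argument and two telescoping sums. We give them in full, and invoke no coding theorem or QCD theorem.

\item \textbf{Uniform guarantees:} Under the assumptions of~\cite{LimSeo2025} (discrete channels, finitely many distinguishable states, and bounded likelihood ratios), Thm.~\ref{thm:main} recovers the entire region of~\cite[Thm.~1]{LimSeo2025}. In addition, the encoder and decoder do not depend on the false alarm level, and the delay bound is nonasymptotic.
\end{enumerate}

The ingredients are known, and the simplification comes from combining them. Treating transmission rules as input letters is due to Shannon~\cite{Shannon1958,Shannon1961}. Training followed by a matched code is the usual approach to compound channels with feedback~\cite{ShraderPermuter2009,Chang2023}, and it is repeated in every epoch in~\cite{MahajanTatikonda}. Our outer code is a compound channel code~\cite{BBT1959} with Shannon's threshold decoder~\cite{Shannon1957}. Our detector is the bank of subblock CuSum tests used for open-loop codes in~\cite[Cor.~1]{SeoLim2024}. The closest sensing policy is that of Huang \emph{et al.}~\cite{Huang2026}, who periodically restart a bandit algorithm and analyze the log-likelihood ratio accumulated in each period. Their problem has no message, and their delay analysis also uses~\cite[Prop.~1]{VFM2024}.

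\textit{Notation:} Logarithms are to base $2$. We write $[i:j]=\{i,\ldots,j\}$, $x^i=(x_1,\ldots,x_i)$, and $(z)^+=\max\{z,0\}$. The Kullback--Leibler (KL) divergence between $p(\cdot|x)$ and $q(\cdot|x)$ is $D(p\|q|x)$, and its average over $x\sim p_X$ is $D(p\|q|p_X)$.

\section{Problem Statement}

The model and metrics are those of~\cite[Sec.~II]{LimSeo2025}.

\subsection{Channel model}

A memoryless channel $p(y|x,s)p(\yt|x,s)$ delivers $\Yt$ to the receiver and an echo $Y$ to the transmitter. The alphabets $\Xc$ and $\tilde{\Yc}$ are finite, and $\Yc$ is finite or countable. The state equals $0$ before an unknown time $\nu\ge1$. From time $\nu$ on, it equals an unknown element $s$ of the finite set $\Sc=\{1,\ldots,|\Sc|\}$. We write $\P_\nu^{(s)}$ for the resulting law, $\P_\infty$ for the law when no change occurs, and $p^{(s)}(y|x)=p(y|x,s)$.

\begin{assumption}\label{as:distinct}
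The echo channels $p^{(s)}$, $s\in\Sc$, are pairwise distinct.
\end{assumption}

\begin{assumption}\label{as:bounded}
There is a constant $\gamma<\infty$ such that $p^{(s)}(y|x)\le 2^{\gamma}p^{(0)}(y|x)$ for all $s$, $x$, and $y$.
\end{assumption}

These follow from Assumption~1 and Sec.~II-D of~\cite{LimSeo2025}, respectively.

\subsection{Code definition}

A $(2^{nR},n)$ code has messages $m\in[1:\lceil 2^{nR}\rceil]$ and comprises
\begin{itemize}
\item encoding functions $x_i(m,y^{i-1})$, $i\in[1:n]$,
\item a decoding function $\hat m(\yt^n)$, and
\item for each $m$, a stopping time $N(m)$ of the filtration $\Fc_i=\sigma(Y^i)$, with $N(m)=n+1$ if no alarm is raised.
\end{itemize}
For a given message, the inputs $X^i$ are $\Fc_{i-1}$-measurable, so the detector may use them.

\subsection{Performance metrics}

Let $\pen(\nu,s)=\P_\nu^{(s)}(\hat M\ne M)$ for a uniform message $M$. The false alarm rate and the worst-case delay of a sequence of codes are
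\begin{align*}
\FAR(N)&=\limsup_{n\to\infty}\max_m\frac{1}{\E_\infty[N(m)]},\\
\WADD(N,s)&=\sup_{\nu\ge1}\limsup_{n\to\infty}\max_m d_n(m,\nu,s),
\end{align*}
where
\begin{align*}
d_n(m,\nu,s)=\esssup\E_\nu^{(s)}\big[(N(m)-\nu+1)^+\,\big|\,\Fc_{\nu-1}\big].
\end{align*}
Let $R\ge0$ and $\Delta=(\Delta_s)_{s\in\Sc}$ with $\Delta_s\ge0$. The pair $(R,\Delta)$ is \emph{achievable} if, for every $\alpha\in(0,1)$, some sequence of $(2^{nR},n)$ codes satisfies $\pen(\nu,s)\to0$ for each fixed $\nu$ and $s$, $\FAR(N)\le\alpha$, and $\WADD(N,s)\le\Ds_s(\alpha)$, where
\begin{align*}
\lim_{\alpha\to0}\frac{|\log\alpha|}{\Ds_s(\alpha)}=\Delta_s,\qquad s\in\Sc.
\end{align*}

\subsection{Supplementary definitions}

Let $\Lambda^{(s)}(y|x)=\log\big(p^{(s)}(y|x)/p^{(0)}(y|x)\big)\in[-\infty,\gamma]$. Outputs with $p^{(0)}(y|x)=0$ never occur, by Assumption~\ref{as:bounded}, and are omitted. For every $x$,
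\begin{align}
\sum_y p^{(0)}(y|x)\,2^{\Lambda^{(s)}(y|x)}&=1,\label{eq:mean0}\\
\sum_y p^{(s)}(y|x)\,\Lambda^{(s)}(y|x)&=D(p^{(s)}\|p^{(0)}|x)\ge0.\label{eq:mean1}
\end{align}
The set of sequences in $\Xc^\ell$ of type $\pi$ is denoted by $\Tc_\pi^{(\ell)}$. It satisfies~\cite[Thm.~11.1.3]{CoverThomas}
\begin{align}
\log|\Tc_\pi^{(\ell)}|\ge \ell H(\pi)-|\Xc|\log(\ell+1).\label{eq:types}
\end{align}

\section{Main Results}

The first assertion below is~\cite[Thm.~1]{LimSeo2025}. The second is the sharper form that we prove.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:distinct} and~\ref{as:bounded} hold. Suppose that there are input distributions $p_{X_s}$ such that, for all $s\in\Sc$,
\begin{align}
R&<I(X_s;\Yt_s),\label{eq:rate}\\
\Delta_s&<D(p^{(s)}\|p^{(0)}|p_{X_s}),\label{eq:speed}
\end{align}
where $(X_s,\Yt_s)\sim p_{X_s}(x)p(\yt|x,s)$. Then $(R,\Delta)$ is achievable.

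More precisely, if every $\Delta_s$ is positive, there are constants $\delta>0$ and $c<\infty$ and a single sequence of encoders and decoders of rate $R$ with the following properties. First,
\begin{align}
\lim_{n\to\infty}\ \max_{s\in\Sc}\ \max_{\nu\le\delta n}\pen(\nu,s)=0.\label{eq:reliable}
\end{align}
Second, for every $\alpha\in(0,1)$ there are stopping rules with $\FAR(N)\le\alpha$ and
\begin{align}
d_n(m,\nu,s)\le\frac{|\log\alpha|}{\Delta_s}+c\label{eq:delay}
\end{align}
for all $n$, $m$, $s$, and $\nu\le n$.
\end{theorem}

The second assertion implies the first. Indeed, \eqref{eq:speed} is strict, so each $\Delta_s$ can be increased to a positive value, and a delay bound for a larger $\Delta_s$ also serves for a smaller one. We therefore assume $\Delta_s>0$ from now on.

Some restriction on $\nu$ is necessary in~\eqref{eq:reliable}, since the communication channel may be useless in state $0$. The delay bound~\eqref{eq:delay} covers a change anywhere in the codeword.

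\section{Achievability}

The construction has two parameters, a positive integer $r$ and a number $\delta\in(0,1)$. Both are fixed after Lem.~\ref{lem:subblock}, and neither depends on $n$ or $\alpha$.

\subsection{Joint communication and QCD strategy}

Put $\ell=r^2$ and $L=r|\Xc|+\ell$. For each $s\in\Sc$, choose a type $\pi_s$ on $\Xc^\ell$ such that $\pi_s\to p_{X_s}$ as $r\to\infty$.

\noindent\textbf{Subblock letters.} A \emph{letter} is a list $u=(\xv_s)_{s\in\Sc}$ containing one word of type $\pi_s$ for each state. The letters form the finite alphabet
\begin{align*}
\Uc=\prod_{s\in\Sc}\Tc_{\pi_s}^{(\ell)}.
\end{align*}
The transmitter \emph{sends} $u$ in a subblock of $L$ channel uses, as follows.
\begin{enumerate}
\item Transmit each $x\in\Xc$ as a pilot $r$ times, and record the relative frequencies $\hat p(y|x)$ of the echoes.
\item Let $\Sh$ be the smallest $s\in\Sc$ that minimizes the Euclidean distance $\|\hat p-p^{(s)}\|$.
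\item Transmit the word $\xv_{\Sh}$.
\end{enumerate}
This rule uses nothing from earlier subblocks. Hence, given the letters and the state sequence, \emph{the subblocks are independent}. In state $s$, the receiver sees a memoryless channel $V_s(\ytv|u)$ from $\Uc$ to $\tilde{\Yc}^L$, in which $\Sh$ is merely part of the noise. Let $V_s(\ytv)$ be the output distribution of this channel under a uniform input, and let $I_s$ be the corresponding mutual information.

\noindent\textbf{Codebook and encoding.} Let $k=\lfloor n/L\rfloor$. For each message $m$ and each $j\in[1:k]$, draw $u_j(m)$ independently and uniformly from $\Uc$. To convey $m$, send $u_1(m),\ldots,u_k(m)$, and fill the remaining $n-kL$ positions with a fixed symbol.

\noindent\textbf{Message decoding.} The decoder reads only the subblocks in $\Jc=[\lceil\delta n/L\rceil+1:k]$, all of which begin after time $\delta n$. From their outputs $\ytv_j$ it computes, with $0/0=0$,
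\begin{align*}
G_s(m)=\prod_{j\in\Jc}\frac{V_s(\ytv_j|u_j(m))}{V_s(\ytv_j)}.
\end{align*}
A message $m$ \emph{passes} if $\sum_{s\in\Sc}G_s(m)\ge n2^{nR}$. The decoder outputs the passing message if there is exactly one, and outputs $1$ otherwise.

\noindent\textbf{Change detection.} Let $\Lambda_j^{(s)}$ be the sum of $\Lambda^{(s)}(Y_i|X_i)$ over the $L$ positions of subblock $j$. For each $s\in\Sc$, run the CuSum recursion
\begin{align}
W_0^{(s)}=0,\qquad W_j^{(s)}=\big(W_{j-1}^{(s)}+\Lambda_j^{(s)}\big)^+.\label{eq:cusum}
\end{align}
Set $b=\log(1+|\Sc|/\alpha)$. Let $\tau$ be the first $j\le k$ with $\max_sW_j^{(s)}\ge b$, and raise the alarm at $N=L\tau$. If there is no such $j$, put $\tau=k$ and $N=n+1$. In both cases,
\begin{align}
L\tau\le N\le L(\tau+1).\label{eq:Ntau}
\end{align}

The analysis needs only two facts about a single subblock. Let $\mu_s(u)$ be the mean of $\Lambda_1^{(s)}$ when $u$ is sent and the state is $s$ throughout.

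\begin{lemma}\label{lem:subblock}
If $r$ is large enough, then for all $s\in\Sc$ and $u\in\Uc$,
\begin{align*}
\mu_s(u)>L\Delta_s\qquad\text{and}\qquad I_s>LR.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Fix the state $s$ and let $r\to\infty$, so that $\ell/L\to1$. Each $\hat p(y|x)$ has mean $p^{(s)}(y|x)$ and variance at most $p^{(s)}(y|x)/r$, so $\E\|\hat p-p^{(s)}\|^2\le|\Xc|/r$. By Assumption~\ref{as:distinct} and Markov's inequality, $\epsilon_r:=\P(\Sh\ne s)\to0$. The law of $\Sh$ does not depend on the letter sent.

Conditioning on each input and using~\eqref{eq:mean1},
\begin{align*}
\mu_s(u)&=\E\sum_{i=1}^L D(p^{(s)}\|p^{(0)}|X_i)\\
&\ge(1-\epsilon_r)\,\ell\,D(p^{(s)}\|p^{(0)}|\pi_s),
\end{align*}
because every term is nonnegative and the last $\ell$ inputs have type $\pi_s$ when $\Sh=s$. This bound does not involve $u$, so \eqref{eq:speed} gives the first claim.

Now send a uniform letter $U$. Let $A^\ell$ be its word for state $s$, which is uniform on $\Tc_{\pi_s}^{(\ell)}$, and let $B^\ell$ be the last $\ell$ outputs at the receiver. Then
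\begin{align}
I_s\ge I(A^\ell;B^\ell)\ge\log|\Tc_{\pi_s}^{(\ell)}|-\sum_{i=1}^{\ell}H(A_i|B_i).\label{eq:mi}
\end{align}
Given $\Sh=s$, each pair $(A_i,B_i)$ has law $\pi_s(x)p(\yt|x,s)$. Since $\epsilon_r\to0$, its unconditional law tends to that of $(X_s,\Yt_s)$, uniformly in $i$. By~\eqref{eq:types} and the continuity of entropy, the right side of~\eqref{eq:mi} is at least $\ell\big(H(X_s)-H(X_s|\Yt_s)-o(1)\big)$. The second claim now follows from~\eqref{eq:rate}.
\end{IEEEproof}

Fix such an $r$. Then fix $\delta\in(0,1)$ with $(1-\delta)I_s>LR$ for all $s\in\Sc$.

\subsection{Probability of error analysis}\label{sec:error}

For every codebook and every $\nu\le\delta n$, the decoder reads only post-change subblocks, so $\pen(\nu,s)=\pen(1,s)$. We therefore take $\nu=1$, fix the state $s$ and the message $m$, and average over the codebook.

For the true message, $\log G_s(m)$ is a sum of $|\Jc|$ i.i.d.\ terms with mean $I_s$. By the law of large numbers,
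\begin{align*}
\frac1n\log G_s(m)\to\frac{(1-\delta)I_s}{L}>R
\end{align*}
in probability. Thus $m$ passes with probability tending to one.

For $m'\ne m$, the letters $u_j(m')$ are i.i.d.\ uniform and independent of $\Yt^n$. By the definition of $V_q(\ytv)$, it follows that $\E[G_q(m')\,|\,\Yt^n]\le1$ for every $q\in\Sc$. By Markov's inequality and the union bound, some $m'\neq m$ passes with probability at most
\begin{align*}
2^{nR}\cdot\frac{|\Sc|}{n2^{nR}}=\frac{|\Sc|}{n}.
\end{align*}

Hence the codebook average of $\sum_{s\in\Sc}\pen(1,s)$ tends to zero. Choosing for each $n$ a codebook that is no worse than the average proves~\eqref{eq:reliable}. This choice does not involve $\alpha$.

\subsection{QCD analysis}

The next two lemmas hold for every codebook and every message. Both use the fact that $\{\tau\ge j\}\in\Fc_{(j-1)L}$ for $j\in[1:k]$. They are finite-horizon forms of the Shiryaev--Roberts argument (see~\cite[Lem.~1]{VFM2024}) and of Wald's identity~\cite{Wald1944}, respectively.

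\begin{lemma}\label{lem:far}
If $k\ge1$, then $1/\E_\infty[N]\le\alpha+1/k$.
\end{lemma}

\begin{IEEEproof}
Let $Z_j=\sum_{s\in\Sc}(2^{W_j^{(s)}}-1)\ge0$, so that $Z_0=0$. By~\eqref{eq:cusum},
\begin{align*}
2^{W_j^{(s)}}\le1+2^{W_{j-1}^{(s)}}\,2^{\Lambda_j^{(s)}}.
\end{align*}
Applying~\eqref{eq:mean0} one symbol at a time gives $\E_\infty[2^{\Lambda_j^{(s)}}|\Fc_{(j-1)L}]=1$. Hence $\E_\infty[Z_j-Z_{j-1}|\Fc_{(j-1)L}]\le|\Sc|$, and
\begin{align*}
\E_\infty[Z_\tau]&=\sum_{j=1}^k\E_\infty\big[\mathbf{1}\{\tau\ge j\}(Z_j-Z_{j-1})\big]\\
&\le|\Sc|\E_\infty[\tau].
\end{align*}
Either $Z_\tau\ge2^b-1=|\Sc|/\alpha$ or $\tau=k$, so $1\le\alpha Z_\tau/|\Sc|+\tau/k$. Taking expectations yields $1\le(\alpha+1/k)\E_\infty[\tau]$, and $\tau\le N$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:delay}
For all $s\in\Sc$ and $\nu\le n$,
\begin{align*}
d_n(m,\nu,s)\le\frac{b+L\gamma}{\Delta_s}+2L.
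\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $a=\lceil(\nu-1)/L\rceil$, so that every subblock $j>a$ lies entirely in state $s$. The statistic $W_j^{(s)}$ is nonnegative, is below $b$ for $j<\tau$, and has increments between $\Lambda_j^{(s)}$ and $L\gamma$. Therefore
\begin{align*}
\sum_{j=a+1}^k\mathbf{1}\{\tau\ge j\}\Lambda_j^{(s)}\le W_\tau^{(s)}\le b+L\gamma.
\end{align*}
For $j>a$ we have $\Fc_{\nu-1}\subseteq\Fc_{(j-1)L}$ and, by Lem.~\ref{lem:subblock},
\begin{align*}
\E_\nu^{(s)}\big[\Lambda_j^{(s)}\big|\Fc_{(j-1)L}\big]=\mu_s(u_j(m))>L\Delta_s.
\end{align*}
Taking the conditional expectation of the sum thus gives
\begin{align*}
L\Delta_s\E_\nu^{(s)}\big[(\tau-a)^+\big|\Fc_{\nu-1}\big]\le b+L\gamma.
\end{align*}
Finally, \eqref{eq:Ntau} and $\nu-1>(a-1)L$ imply $(N-\nu+1)^+\le L(\tau-a)^++2L$.
\end{IEEEproof}

Since $k\to\infty$ with $n$, Lem.~\ref{lem:far} gives $\FAR(N)\le\alpha$. Since $b\le|\log\alpha|+\log(1+|\Sc|)$, Lem.~\ref{lem:delay} gives~\eqref{eq:delay} with
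\begin{align*}
c=\frac{\log(1+|\Sc|)+L\gamma}{\min_{s\in\Sc}\Delta_s}+2L.
\end{align*}
This completes the proof of Thm.~\ref{thm:main}.

\section{Discussion}

Three choices account for the difference from~\cite{LimSeo2025}. First, the estimate is internal to a subblock, so the receiver can treat it as noise. This removes the transmission of the estimates and the associated entropy-rate and typicality arguments~\cite[Secs.~IV-A, IV-B and App.~C]{LimSeo2025}. Second, the estimate selects the input but is never substituted into a likelihood ratio. A wrong estimate then cannot produce negative drift in the true state's test, and the drift bound holds given the entire past. This is why Lem.~\ref{lem:delay} can replace~\cite[Lems.~3--5 and Thm.~6]{LimSeo2025} together with~\cite[Prop.~1]{VFM2024}. Third, the strict inequalities in the theorem allow a fixed subblock length, so no joint scaling of parameters is needed. The price is that the detector updates $|\Sc|$ statistics instead of one, and the decoder tries $|\Sc|$ channels.

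We make no converse claim. We also note that the metrics concern only the first alarm and let $n\to\infty$ before $\alpha\to0$. They would therefore admit a scheme that senses during a prefix of length $o(n)$, forces an alarm, and only communicates afterwards. Our proof does not rely on this feature. The encoder ignores the alarm, and the drift bound of Lem.~\ref{lem:subblock} holds for every letter, including all those that the decoder reads. The detector can thus be restarted at any subblock boundary, and Lems.~\ref{lem:far} and~\ref{lem:delay} apply to the rest of the codeword.

\begin{thebibliography}{99}

\bibitem{AKWC2024}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, 2024.

\bibitem{Xiong2023}
Y.~Xiong, F.~Liu, Y.~Cui, W.~Yuan, T.~X. Han, and G.~Caire, ``On the fundamental tradeoff of integrated sensing and communications under Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, 2023.

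\bibitem{Chang2023}
M.-C. Chang, S.-Y. Wang, T.~Erdo\u{g}an, and M.~R. Bloch, ``Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, 2023, arXiv:2210.07963.

\bibitem{Page1954}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp.~100--115, 1954.

\bibitem{Lorden1971}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908, 1971.

\bibitem{SeoLim2024}
D.~Seo and S.~H. Lim, ``On the fundamental tradeoff of joint communication and quickest change detection with state-independent data channels,'' arXiv:2401.12499, 2024.

\bibitem{Tandon2016}
A.~Tandon, M.~Motani, and L.~R. Varshney, ``Subblock-constrained codes for real-time simultaneous energy and information transfer,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

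\bibitem{LimSeo2025}
S.~H. Lim and D.~Seo, ``On the fundamental tradeoff of joint communication and QCD: The monostatic case,'' arXiv:2512.08332, 2025.

\bibitem{VFM2024}
V.~V. Veeravalli, G.~Fellouris, and G.~V. Moustakides, ``Quickest change detection with controlled sensing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024, arXiv:2310.17223.

\bibitem{Shannon1958}
C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp.~289--293, 1958.

\bibitem{Shannon1961}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.

\bibitem{ShraderPermuter2009}
B.~Shrader and H.~Permuter, ``Feedback capacity of the compound channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009, arXiv:0711.0705.

\bibitem{MahajanTatikonda}
A.~Mahajan and S.~Tatikonda, ``Opportunistic capacity and error exponent regions for compound channel with feedback,'' arXiv:0911.2023, 2009.

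\bibitem{BBT1959}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, no.~4, pp.~1229--1241, 1959.

\bibitem{Shannon1957}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, pp.~6--25, 1957.

\bibitem{Huang2026}
Y.-H. Huang, A.~Gerogiannis, S.~Bose, and V.~V. Veeravalli, ``Learning where to look: UCB-driven controlled sensing for quickest change detection,'' arXiv:2603.28563, 2026.

\bibitem{CoverThomas}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Hoboken, NJ: Wiley, 2006.

\bibitem{Wald1944}
A.~Wald, ``On cumulative sums of random variables,'' \emph{Ann. Math. Statist.}, vol.~15, no.~3, pp.~283--296, 1944.

\end{thebibliography}

\end{document}
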